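\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb,enumitem,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\loss}{\mathrm{loss}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\rms}[1]{\|#1\|_{\mathrm{rms}}}
\newcommand{\Dp}{\Delta^{\mathrm{pass}}}
\newcommand{\NN}{\mathcal{N}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\title{Sharp Rates and Thresholds for the Equivalence of Dropout\\ and Random Gradient Masking in ResNets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maass and Chizat proved that training a large ResNet with dropout is asymptotically the same as training it with Random Gradient Masking (RaM), which masks only the updates. Their theorem needs a large depth, a random initialization, a fixed keep rate and a fixed embedding dimension. We determine the size of the gap between the two methods without these restrictions. With $N$ independent masks per step, keep rate $q$ and learning rate $\tau$, put $s=(1-q)/(qN)$. Over a bounded training horizon, the worst-case gap has order $\sqrt s+\sqrt{\tau s/q}$ in the forward and backward passes and, for smooth blocks, order $s+\sqrt{\tau s/q}$ in the weights. The upper bounds are uniform in depth, width and dimension, and we prove matching lower bounds. The threshold for equivalence is therefore $q\gg\max\{1/N,\sqrt{\tau/N}\}$. For two-layer perceptron blocks with depth $L$, width $M$ and embedding dimension $D=O(M)$, we prove the sharp rate $\sqrt{1/N+D/(LM)}$. For stochastic depth this is $1/\sqrt L$, whereas the earlier formal bound $\sqrt{D/L}$ does not vanish at the usual shapes.
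\end{abstract}

\section{Introduction}

A network trained with dropout~\cite{Sri14} computes each gradient on a random subnetwork. The mask acts twice: it perturbs the forward and backward passes, and it selects the units that move. Random Gradient Masking (RaM) keeps only the second action. The distance between the two algorithms thus measures how much of dropout is due to noise in the passes and to the penalty that this noise induces~\cite{WWL13,WKM20}.

\paragraph{Dropout in large ResNets.}
Chizat, Marion and Yesbay~\cite{CMY25} showed that this distance vanishes for wide two-layer networks. Maass and Chizat~\cite[Theorem~3.1]{MC26} extended the result to ResNets of depth $L$ and hidden width $M$. Let $N$ be the number of independent masks drawn at each step. It equals $LM$ for standard dropout, $L$ for stochastic depth and $M$ for masks shared across layers. With probability $1-\delta$, their bound for $k$ steps and $n$ samples is of order
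\begin{equation}\label{eq:old}
\frac1L+\frac{1+\sqrt{\log(kn/\delta)}}{\sqrt N},
\end{equation}
with an extra factor $\sqrt{\log L}$ on the second term in the last case. The constant depends on the keep rate $q$ and on the embedding dimension $D$. They leave open the case where $q$ vanishes with the size of the network. For perceptron blocks and growing $D$ they state, without proof, a bound whose main term is at least $\sqrt{D/N}$, and they observe that it is rarely small for stochastic depth. This leads to our question:
\begin{center}
\emph{How large is the gap between dropout and RaM, and when exactly does it vanish?}
\end{center}

\paragraph{Contributions.}
We first show that, in the setting of~\eqref{eq:old}, the gap is of order $1/\sqrt N$ at every depth, for deterministic initializations, and with a constant free of all dimensions (Theorem~\ref{thm:fixed}). Our main result allows arbitrary keep rates $q$ and learning rates $\tau$. It gives the rates
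\[
\underbrace{\sqrt{\frac{1-q}{qN}}+\frac1q\sqrt{\frac{(1-q)\tau}{N}}}_{\text{forward and backward passes}}
\qquad\text{and}\qquad
\underbrace{\frac{1-q}{qN}+\frac1q\sqrt{\frac{(1-q)\tau}{N}}}_{\text{weights, for smooth blocks}}
\]
(Theorem~\ref{thm:main}), and a single example attains both (Theorem~\ref{thm:lower}). At a fixed keep rate, the trained networks therefore agree to within $1/N+\sqrt{\tau/N}$. At a fixed learning rate, the equivalence can already fail at $q\asymp N^{-1/2}$, well before the sparse regime $q\asymp1/N$ singled out in~\cite{MC26}. These bounds come from comparing the two finite networks directly, without passing through a limit model.

We then turn to two-layer perceptron blocks, which the Lipschitz assumptions of these theorems exclude. For $D=O(M)$ and unclipped gradient descent, we prove the sharp rate $\sqrt{1/N+D/(LM)}$ (Theorem~\ref{thm:mlp}). The costs of sharing masks and of a large $D$ thus add up rather than multiply, and stochastic depth is equivalent to RaM at the usual shapes $D\asymp M\gg L\gg1$.

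\paragraph{Organization.}
Section~\ref{sec:setup} defines the two dynamics and Section~\ref{sec:main} states the results. Section~\ref{sec:example} describes the example behind the lower bounds. All proofs not given in the text are in the appendices.

\subsection{Other related work}

\paragraph{Dropout.}
Scaled keep rates were studied for two-layer networks in~\cite{CMY25}. For bounded features and bounded $\tau/q$, that work finds that the penalty survives in the limit when $1/(qN)$ does not vanish. The scale $q\asymp1/N$ is therefore theirs, as is the splitting of dropout into penalization, propagation noise and masking that guides our proof. The scale $\sqrt{\tau/N}$ takes over when $\tau/q$ diverges, outside their assumptions. Stochastic depth was introduced in~\cite{Hua16}, and its regularizing effect is analysed in~\cite{HA21}.

\paragraph{Masked updates.}
RaM is a form of randomized block-coordinate descent~\cite{Nes12}. It performs well in language model training~\cite{Joo26}. Stationarity guarantees for general masked training schemes appear in~\cite{MJS21}.

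\paragraph{Limits of ResNets without masks.}
Chizat~\cite{Chi25} proved that ResNets with perceptron blocks and clipped gradients converge to a Mean ODE at rate $1/L+\sqrt{D/(LM)}$. The limit $D\to\infty$ is taken in~\cite{CCM26a}. Chaintron, Chizat and Maass~\cite{CCM26b} remove the clipping and the condition $D=O(M)$ at a logarithmic cost, and Gibson and Reisinger~\cite{GR26} obtain a faster rate for outputs. These results concern training without masks. Our proof of Theorem~\ref{thm:mlp} takes from this line of work the coupling with independent particles and the dimension-free bound~\eqref{eq:dual}. Our contribution there is the dependence on the masks.

\section{Setup}\label{sec:setup}

\paragraph{Masked ResNets.}
We use the model of~\cite{MC26} in the complete feature learning regime ($\alpha=1$ in their notation). A \emph{unit} is a pair $a=(j,\ell)\in[1:M]\times[1:L]$, and $\ell(a)=\ell$ is its layer. For a family $y=(y^a)_a$ we write
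\[
\av y=\frac1{LM}\sum_ay^a,\qquad \rms y=\av{\|y\|^2}^{1/2}.
\]
Unmarked norms are Euclidean or operator norms. Fix a block $\phi:\R^p\times\R^D\to\R^D$, inputs $x_1,\dots,x_n\in\R^D$ and losses $\loss_i:\R^D\to\R$. Given weights $\theta=(z^a)_a$ and masks $\zeta^a\in\R^D$, let $\Lambda^a=\diag(1+\zeta^a)$. The \emph{passes at $(\theta,\zeta)$} for sample $i$ are
\begin{equation}\label{eq:passes}
\begin{aligned}
h_i^0&=x_i,& h_i^\ell&=h_i^{\ell-1}+\frac1{LM}\sum_{\ell(a)=\ell}\Lambda^a\phi(z^a,h_i^{\ell-1}),\\
b_i^L&=\nabla\loss_i(h_i^L),& b_i^{\ell-1}&=b_i^\ell+\frac1{LM}\sum_{\ell(a)=\ell}D_2\phi(z^a,h_i^{\ell-1})^\top\Lambda^ab_i^\ell .
\end{aligned}
\end{equation}

\paragraph{Masks.}
The units are partitioned into $N$ groups of equal size, in any way. At each step $t$, each group $g$ draws a mask $\zeta_t^g$ from a centered law $\nu_\zeta$ on $\R^D$, independently of everything else, and all its units use this mask. The independent, width-shared and depth-shared masks of~\cite{MC26} have $N=LM$, $N=L$ and $N=M$. In \emph{unit dropout} with keep rate $q$, all coordinates of $1+\zeta^g_t$ equal $1/q$ with probability $q$, and all vanish otherwise.

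\paragraph{The two dynamics.}
With the passes at $(\theta,\zeta)$, set
\[
\Psi^a(\theta,\zeta)=\frac1n\sum_{i=1}^nD_1\phi(z^a,h_i^{\ell(a)-1})^\top\diag(b_i^{\ell(a)}).
\]
GD-Dropout $\hat\theta_t=(\hat Z_t^a)_a$ and GD-RaM $\tilde\theta_t=(\tilde Z_t^a)_a$ start from the same point $(z_0^a)_a$, use the same masks, and follow
\begin{equation}\label{eq:dyn}
\hat Z^a_{t+1}=\hat Z^a_t-\tau\,\Psi^a(\hat\theta_t,\zeta_t)(1+\zeta^a_t),\qquad
\tilde Z^a_{t+1}=\tilde Z^a_t-\tau\,\Psi^a(\tilde\theta_t,0)(1+\zeta^a_t).
\end{equation}
Let $\hat h_{t,i},\hat b_{t,i}$ be the passes at $(\hat\theta_t,\zeta_t)$ and $\tilde h_{t,i},\tilde b_{t,i}$ those at $(\tilde\theta_t,0)$. We measure the gap by
\begin{gather*}
\Delta_t^Z=\max_a\|\hat Z_t^a-\tilde Z_t^a\|,\qquad
\bar\Delta_t^Z=\av{\|\hat Z_t-\tilde Z_t\|},\\
\Dp_{t,i}=\max_{\ell}\big(\|\hat h^\ell_{t,i}-\tilde h^\ell_{t,i}\|+\|\hat b^\ell_{t,i}-\tilde b^\ell_{t,i}\|\big).
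\end{gather*}

\section{Main results}\label{sec:main}

The first two items below are taken from~\cite{MC26}. The third replaces their i.i.d.\ subgaussian initialization.

\begin{assumption}[Regularity]\label{ass:reg}
For some $B\ge2$:
\begin{enumerate}[label=(\roman*)]
\item $\phi$ is differentiable, and $\phi$ and $D\phi$ are $B$-Lipschitz;
\item for all $i$, $\|x_i\|\le B$, $\nabla\loss_i$ is $B$-Lipschitz and $\|\nabla\loss_i(0)\|\le B$;
\item the initial weights are deterministic and $\av{\|\phi(z_0,0)\|^2}\le B^2$.
\end{enumerate}
\end{assumption}

By (i) and Gr\"onwall's lemma, the two trained networks, evaluated without masks, differ by at most $Be^B\bar\Delta^Z_t$ at every input in $\R^D$. A bound on the weights is thus also a bound on test predictions.

\subsection{Equivalence at a fixed keep rate}

\begin{theorem}[Equivalence at every depth and dimension]\label{thm:fixed}
Let Assumption~\ref{ass:reg} hold, and let $\|\zeta\|_\infty\le B$ almost surely under $\nu_\zeta$. For $T>0$ there is $c$, depending only on $B$ and $T$, such that for all $1\le k\le T/\tau$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
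\[
\max_{t\le k}\Delta^Z_t\le c\sqrt{\frac{\log(2/\delta)}N},\qquad
\max_{t\le k,\ i\le n}\Dp_{t,i}\le c\sqrt{\frac{\log(2kn/\delta)}N}.
\]
\end{theorem}

Two comments relate this statement to~\eqref{eq:old}.
\begin{itemize}
\item (Rate) The term $1/L$, the factor $\sqrt{\log L}$ and the dependence on $D$ are gone, and the bound need not be small to be valid. For independent masks the rate is strictly better whenever $M\gg L$, and the gap vanishes even at fixed depth.
\item (Random initialization) An i.i.d.\ subgaussian initialization with bounded mean satisfies (iii) with probability at least $1-e^{-LM}$, for a larger $B$ that may depend on $p$. Conditioning on it recovers~\cite[Theorem~3.1]{MC26}, whose smallness condition restricts $\delta$ to $\log(1/\delta)\lesssim LM$.
\end{itemize}

\subsection{Sharp rates for all keep rates and learning rates}

We now let the mask law depend on a parameter $q\in(0,1]$ and assume that, under $\nu_\zeta$,
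\begin{equation}\label{eq:mask}
\|\zeta\|_\infty\le B/q\quad\text{almost surely},\qquad \E\|\zeta\|_\infty\le B(1-q).
\end{equation}
Unit dropout satisfies this with $B=2$. Any law bounded by $B/2$ satisfies it with $q=1/2$. Define
\[
s=\frac{1-q}{qN},\qquad \eta=\sqrt{\frac{\tau s}q}.
\]

\begin{assumption}[Smoothness]\label{ass:smooth}
The maps $\phi$ and $\loss_i$ are $C^3$ with third derivatives bounded by $B$, and $\av{\|\phi(z_0,0)\|^3}\le B^3$.
\end{assumption}

\begin{theorem}[Upper bounds]\label{thm:main}
Let Assumption~\ref{ass:reg} and~\eqref{eq:mask} hold. For $T>0$ there is $c$, depending only on $B$ and $T$, such that for all $1\le k\le T/\tau$,
\begin{equation}\label{eq:main1}
\E\Big[1\wedge\max_{t\le k}\bar\Delta^Z_t\Big]+\max_{t\le k,\ i\le n}\E\big[1\wedge\Dp_{t,i}\big]\le c\,(\sqrt s+\eta).
\end{equation}
If Assumption~\ref{ass:smooth} also holds, then
\begin{equation}\label{eq:main2}
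\E\Big[1\wedge\max_{t\le k}\bar\Delta^Z_t\Big]\le c\,(s+\eta).
\end{equation}
\end{theorem}

Both bounds are attained as soon as, on average, at least one group is kept and one is dropped at each step.

\begin{theorem}[Lower bounds]\label{thm:lower}
The model~\eqref{eq:example} below satisfies Assumptions~\ref{ass:reg} and~\ref{ass:smooth} with $B=3$. There is an absolute constant $c>0$ with the following property. For every shape and partition, for unit dropout with $\min\{q,1-q\}N\ge1$, and for $\tau\le1$ and $k=\lceil2/\tau\rceil$, this model satisfies
\[
\max_{t\le k}\E\big[1\wedge\Dp_{t,1}\big]\ge c\,\big(1\wedge(\sqrt s+\eta)\big),\qquad
\E\Big[1\wedge\max_{t\le k}\bar\Delta^Z_t\Big]\ge c\,\big(1\wedge(s+\eta)\big).
\]
\end{theorem}

\begin{corollary}[Threshold for equivalence]\label{cor:threshold}
Consider unit dropout along a sequence with $N\to\infty$, $\tau\le1$ and $\min\{q,1-q\}N\ge1$. If
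\[
qN\to\infty\qquad\text{and}\qquad q^2N/\tau\to\infty,
\]
then both terms on the left of~\eqref{eq:main1} vanish on bounded horizons, uniformly over the models satisfying Assumption~\ref{ass:reg} with a given $B$. Otherwise, neither term vanishes for the model~\eqref{eq:example}.
\end{corollary}
\begin{proof}
We have $1/(qN)=s+1/N$ and $\tau/(q^2N)=\eta^2+\tau/(qN)$. The condition is thus equivalent to $s+\eta\to0$, and Theorems~\ref{thm:main} and~\ref{thm:lower} apply.
\end{proof}

These results can be read as follows.
\begin{itemize}
\item (Two effects) In~\eqref{eq:main2}, $s$ is the size of the penalization and $\eta$ is the size of the accumulated propagation noise. The penalization is the larger of the two only when $\tau<(1-q)/N$.
\item (Faster rate) At fixed $q$, the bound~\eqref{eq:main2} is $1/N+\sqrt{\tau/N}$. A triangle inequality through the Mean ODE cannot give this, because it pays for the fluctuations of the initialization, which do not shrink with $\tau$.
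\item (Bounded blocks) The condition $q^2N/\tau\to\infty$ comes from blocks that grow with their weights, such as output biases. If $\sup_z\|\phi(z,0)\|\le B$, our proof gives~\eqref{eq:main1} without the term $\eta$.
\end{itemize}

The proofs of the upper bounds, in Appendix~\ref{app:upper}, rest on the fact that the masks of step $t$ are independent of $\hat\theta_t$. Whatever these weights are, the masked pass is then a perturbation of the unmasked pass by a sum of $N$ independent centered terms. No independence between units is needed.

\subsection{Perceptron blocks with a large embedding dimension}

\begin{assumption}[Perceptron blocks]\label{ass:mlp}
We have $z=(u,v)\in\R^{2D}$ and $\phi(z,h)=v\rho(u^\top h)$, where $\rho$ is $C^2$ and $|\rho(0)|,\|\rho'\|_\infty,\|\rho''\|_\infty\le B$. The pairs $(u_0^a,v_0^a)$ are i.i.d., and $\|x^\top u_0^a\|_{\psi_2},\|x^\top v_0^a\|_{\psi_2}\le B$ for all unit vectors $x$. Assumption~\ref{ass:reg}(ii) holds, $\|\zeta\|_\infty\le B$ almost surely, $\tau\le B$ and $D\le BM$.
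\end{assumption}

Here $\|\cdot\|_{\psi_2}$ is the subgaussian norm. Standard Gaussian $u_0^a,v_0^a$, of norm about $\sqrt D$, are allowed. This is the scaling of~\cite[Section~3.4]{MC26} after dividing weights and hidden states by $\sqrt D$, so that their coordinatewise RMS norm becomes the Euclidean norm. Frozen, unmasked embedding matrices are absorbed into $x_i$ and $\loss_i$.

\begin{theorem}[Equivalence for perceptron blocks]\label{thm:mlp}
Let Assumption~\ref{ass:mlp} hold. For $k\ge1$ there is $c$, depending only on $B$, $k$ and $n$, such that
\[
\E\Big[1\wedge\max_{t\le k,\ i\le n}\big(\rms{\hat Z_t-\tilde Z_t}+\Dp_{t,i}\big)\Big]\le c\,\varepsilon,
\qquad \varepsilon=\sqrt{\frac1N+\frac D{LM}} .
\]
Conversely, for every shape and partition there is a model of this kind for which the left-hand side is at least an absolute constant times $1\wedge\varepsilon$.
\end{theorem}

\begin{itemize}
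\item (Width-shared masks) Here $\varepsilon\le\sqrt{(1+B)/L}$. This covers stochastic depth, as well as coordinatewise dropout on the output of each block. At the shapes $D\asymp M\asymp L^2$ discussed in~\cite{CCM26a,GR26}, the formal bound $\sqrt{D/L}$ of~\cite{MC26} diverges, while the gap is $O(1/\sqrt L)$.
\item (Depth-shared masks) Here $\varepsilon\le\sqrt{1/M+B/L}$. The formal bound does not vanish when $D\asymp M$.
\end{itemize}

The gain has a simple source. The factor $\sqrt D$ is carried by the initial weights, which are independent across all $LM$ units however the masks are shared. Once they are averaged out, the contribution of a unit has norm $O(1)$, and only this part is limited to $N$ independent samples. The proof is in Appendix~\ref{app:mlp}.

\section{An extremal example}\label{sec:example}

Take $D=p=2$, $n=1$, $x_1=0$ and
\begin{equation}\label{eq:example}
\phi(z,h)=z,\qquad z_0^a=(1,0),\qquad \loss_1(y)=\tfrac12(y_1-1)^2+\log\cosh y_2-2y_2 .
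\end{equation}
Use unit dropout, view the masks as scalars, and write $\mu_t^g=1+\zeta_t^g\in\{0,1/q\}$. Units in the same group stay equal, and the two coordinates evolve separately.

In the first coordinate, RaM starts at a minimizer and never moves. The deviation $d_t^g$ of dropout from $1$ satisfies $d_0^g=0$ and
\begin{equation}\label{eq:coord1}
d^g_{t+1}=d^g_t-\tau\mu_t^g\big(\av{\zeta_t}+\av{\mu_td_t}\big).
\end{equation}
Since $\E[\mu^g_t\av{\zeta_t}]=s$, we get $\E\av{d_t}=-\frac s{1+s}\big(1-(1-\tau(1+s))^t\big)$. This shrinkage is the penalization.

In the second coordinate, both dynamics start at $0$. With $f=2-\tanh$, which takes values in $[1,3]$,
\begin{equation}\label{eq:coord2}
\hat z^g_{t+1}=\hat z^g_t+\tau\mu^g_tf(\hat y_t),\quad \hat y_t=\av{\mu_t\hat z_t},\qquad
\tilde z^g_{t+1}=\tilde z^g_t+\tau\mu^g_tf(\tilde y_t),\quad \tilde y_t=\av{\tilde z_t}.
\end{equation}
When $q\ll\tau$, about $Nq/\tau$ groups have moved after $1/\tau$ steps, and they carry the whole output. RaM sees all of them, while a dropout pass sees only about $q^2N/\tau$. This explains the second condition in Corollary~\ref{cor:threshold}. Appendix~\ref{app:lower} turns these two observations into a proof of Theorem~\ref{thm:lower}.

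\section{Conclusion}

For Lipschitz blocks, the worst-case gap between dropout and RaM is governed by $N$, $q$ and $\tau$ alone. For perceptron blocks, the embedding dimension adds one term, $\sqrt{D/(LM)}$, which does not depend on how the masks are shared. All our bounds concern bounded horizons. Several questions remain.
\begin{itemize}
\item What are the limit dynamics of ResNets at the two thresholds $q\asymp1/N$ and $q\asymp\sqrt{\tau/N}$?
\item Our lower bounds concern the passes and the weights. Can the test predictions agree at a faster rate than the weights?
\item Theorem~\ref{thm:mlp} keeps $k$, $n$ and the bound on the masks fixed, and assumes $D=O(M)$. What is the threshold on $q$ for perceptron blocks, and do the methods of~\cite{CCM26b} lift the restrictions on $n$ and $D$?
\end{itemize}

\appendix

\section{Proofs of Theorems~\ref{thm:fixed} and~\ref{thm:main}}\label{app:upper}

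Assumption~\ref{ass:reg} holds throughout this appendix. For weights $\theta$ and masks $\zeta$, put
\[
r^a=1+\|\phi(z^a,0)\|,\qquad m^a=1+\|\zeta^a\|_\infty\ge\|\Lambda^a\|,\qquad \bar m=\av m .
\]
Let $m^g$ be the value of $m$ on group $g$, and let $\varrho_g$ be the average of $r$ over that group. Jensen's inequality gives $\frac1N\sum_g\varrho_g^\alpha\le\av{r^\alpha}$ for $\alpha\ge1$. We measure $\Psi^a$ in the operator norm from $\ell_\infty$ to $\ell_2$.

Constants $c$ may change from line to line. They depend on $B$ and $T$, and on parameters $R$ and $\lambda$ that are eventually fixed in terms of $B$ and $T$. Since $\bar m\ge1$, constants and powers of $\bar m$ can be absorbed into $e^{c\bar m}$. Along the depth we use Gr\"onwall's lemma in the following form: if $\mu_\ell\geq0$ and $0\le y_\ell\le A+\sum_{1\le\ell'\le\ell}\mu_{\ell'}y_{\ell'-1}$ for all $\ell\ge0$, then $y_\ell\le A\exp(\sum_{\ell'}\mu_{\ell'})$.

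\subsection{A maximal inequality}

Partial sums over layers are not martingales when a group meets several layers. The next lemma controls them without a logarithmic loss. Its proof is the bisection argument of M\'oricz~\cite{Mor76}.

\begin{lemma}\label{lem:max}
Let $(\xi_g^\ell)_{\ell\in[1:L]}$, for $g\in[1:N]$, be $N$ independent random sequences in $\R^D$, and let $W_g=\sum_\ell\|\xi_g^\ell\|$ be square integrable. Then
\[
\E\max_{\ell'}\Big\|\sum_g\sum_{\ell\le\ell'}(\xi_g^\ell-\E\xi_g^\ell)\Big\|^2\le18^2\sum_g\E W_g^2 .
\]
The same holds for sums over $\ell>\ell'$.
\end{lemma}
\begin{proof}
Symmetrization costs a factor $2$ in $L^2$. We may therefore fix the $\xi_g^\ell$ and multiply them by independent signs $\sigma_g$. For an interval $J$ of layers, let
\[
Y(J)=\sum_g\sigma_g\sum_{\ell\in J}\xi_g^\ell,\qquad v(J)=\sum_gW_g\sum_{\ell\in J}\|\xi^\ell_g\|,
\]
and let $Y^*(J)$ be the maximum of $\|Y(J')\|$ over initial segments $J'$ of $J$. The function $v$ is additive, and $v([1:L])=\sum_gW_g^2$. Expanding the fourth power gives $\E\|Y(J)\|^4\le3v(J)^2$.

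We show by induction on $|J|$ that $\|Y^*(J)\|_{L^4}\le9\sqrt{v(J)}$, which suffices. The empty interval is trivial. Otherwise, split $J$ into consecutive parts $J_1,\{\ell\},J_2$ with $v(J_1),v(J_2)\le v(J)/2$. Then
\[
Y^*(J)\le\|Y(J_1\cup\{\ell\})\|+\max\{Y^*(J_1),Y^*(J_2)\},
\]
so $\|Y^*(J)\|_{L^4}\le(3^{1/4}+9\cdot2^{-1/4})\sqrt{v(J)}\le9\sqrt{v(J)}$. For sums over $\ell>\ell'$, reverse the order of the layers.
\end{proof}

\subsection{Stability of the passes}

Let $h_i,b_i$ be the passes at $(\theta,0)$. The noise that the masks inject along them is
\begin{align*}
S_i(\theta,\zeta)={}&\max_\ell\Big\|\frac1{LM}\sum_{\ell(a)\le\ell}\zeta^a\odot\phi(z^a,h_i^{\ell(a)-1})\Big\|\\
&+\max_\ell\Big\|\frac1{LM}\sum_{\ell(a)>\ell}D_2\phi(z^a,h_i^{\ell(a)-1})^\top(\zeta^a\odot b_i^{\ell(a)})\Big\| ,
\end{align*}
where $\odot$ is the entrywise product. We write $\bar S=\frac1n\sum_iS_i$.

\begin{lemma}\label{lem:stab}
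\begin{enumerate}[label=(\alph*)]
\item The passes at $(\theta,\zeta)$ and the matrices $\Psi^a(\theta,\zeta)$ have norm at most $e^{c\bar m}\av{mr}$, where $c$ depends only on $B$.
\item Let $\theta$ satisfy $\av r\le R$, let $\theta'$ be arbitrary, and put $d^a=\|z'^a-z^a\|$. The passes at $(\theta',\zeta)$ and at $(\theta,0)$ for sample $i$ differ by at most $e^{c\bar m}(\av{md}+S_i(\theta,\zeta))$, and
\[
\|\Psi^a(\theta',\zeta)-\Psi^a(\theta,0)\|\le c\,d^a+e^{c\bar m}\big(\av{md}+\bar S(\theta,\zeta)\big).
\]
\item Let $\av r\le R$. In each sum defining $S_i$, the terms of group $g$ are linear in $\zeta^g$. Their norms, including the factor $1/(LM)$, add up to at most $c\|\zeta^g\|_\infty\varrho_g/N$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mu_\ell=\frac B{LM}\sum_{\ell(a)=\ell}m^a$, so that $\sum_\ell\mu_\ell=B\bar m$. Since $\|\phi(z^a,h)\|\le r^a+B\|h\|$, Gr\"onwall's lemma gives $\|h^\ell\|\le e^{B\bar m}(B+\av{mr})$. Moreover $\|b^L\|\le B(1+\|h^L\|)$, $\|b^{\ell-1}\|\le(1+\mu_\ell)\|b^\ell\|$ and $\|\Psi^a\|\le B\max_{i,\ell}\|b_i^\ell\|$. As $\av{mr}\ge1$, this proves (a). If $\av r\le R$, the passes at $(\theta,0)$ are thus bounded by $c$. Since each group has $LM/N$ units, (c) follows.

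For (b), let $h',b'$ be the passes at $(\theta',\zeta)$. Omit indices, and write $J=D_2\phi(z,h)$ and $J'=D_2\phi(z',h')$. For each unit,
\begin{align*}
\Lambda\phi(z',h')-\phi(z,h)&=\Lambda\big(\phi(z',h')-\phi(z,h)\big)+\zeta\odot\phi(z,h),\\
J'^\top\Lambda b'-J^\top b&=J'^\top\Lambda(b'-b)+(J'-J)^\top\Lambda b+J^\top(\zeta\odot b).
\end{align*}
Summing the first identity and applying Gr\"onwall's lemma gives
\[
\Delta:=\max_\ell\|h'^\ell-h^\ell\|\le e^{B\bar m}(B\av{md}+S_i).
\]
Since $\|b\|\le c$, the second identity gives $\max_\ell\|b'^\ell-b^\ell\|\le e^{B\bar m}(B\Delta+c\av{md}+c\bar m\Delta+S_i)$. Finally, each of the $n$ terms averaged in $\Psi^a$ changes by at most $B\|b'-b\|+B(d^a+\Delta)\|b\|$.
\end{proof}

We record two consequences for the dynamics~\eqref{eq:dyn}. Let $\hat r_t$ and $\tilde r_t$ correspond to $\hat\theta_t$ and $\tilde\theta_t$. By (a), for some $c_0$ depending only on $B$,
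\begin{equation}\label{eq:growth}
\hat r^a_{t+1}\le\hat r^a_t+\tau m_t^ae^{c_0\bar m_t}\av{m_t\hat r_t},\qquad
\tilde r^a_{t+1}\le\tilde r^a_t+c_0\tau m^a_t\av{\tilde r_t}.
\end{equation}
Next, $\hat Z_t^a-\tilde Z_t^a=-\tau\sum_{t'<t}(P^a_{t'}+Q^a_{t'})$, where
\[
P_t^a=\big(\Psi^a(\hat\theta_t,0)-\Psi^a(\tilde\theta_t,0)\big)(1+\zeta_t^a),\qquad
Q_t^a=\big(\Psi^a(\hat\theta_t,\zeta_t)-\Psi^a(\hat\theta_t,0)\big)(1+\zeta_t^a).
\]
Write $d_t^a=\|\hat Z_t^a-\tilde Z^a_t\|$, $S_{t,i}=S_i(\hat\theta_t,\zeta_t)$ and $\bar S_t=\bar S(\hat\theta_t,\zeta_t)$. Apply (b) with $\theta=\hat\theta_t$, once with $(\theta',\zeta)=(\tilde\theta_t,0)$ and once with $(\theta',\zeta)=(\hat\theta_t,\zeta_t)$. Whenever $\av{\hat r_t}\le R$, we obtain
\begin{equation}\label{eq:PQ}
\|P^a_t\|\le c\,m_t^a(d_t^a+\bar\Delta_t^Z),\qquad
\|Q_t^a\|\le m_t^ae^{c\bar m_t}\bar S_t,\qquad
\Dp_{t,i}\le c\bar\Delta_t^Z+e^{c\bar m_t}S_{t,i}.
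\end{equation}

\subsection{Proof of Theorem~\ref{thm:fixed}}

Here $m^a_t\le1+B$. By~\eqref{eq:growth}, $\rms{\hat r_{t+1}}\le(1+c\tau)\rms{\hat r_t}$. Hence $\rms{\hat r_t}\le R$ almost surely for all $t\le k$, with $R$ depending only on $B$ and $T$.

Condition on $\hat\theta_t$. Lemmas~\ref{lem:max} and~\ref{lem:stab}(c) bound the mean of $S_{t,i}$ by $c(\sum_g\varrho_g^2/N^2)^{1/2}\le c/\sqrt N$. Changing the mask of group $g$ changes $S_{t,i}$ by at most $c\varrho_g/N$. The bounded differences inequality then gives $\|S_{t,i}\|_{\psi_2}\le c/\sqrt N$, conditionally and hence also unconditionally.

By~\eqref{eq:PQ}, $\Delta^Z_{t+1}\le(1+c\tau)\Delta_t^Z+c\tau\bar S_t$, so $\max_{t\le k}\Delta^Z_t\le c\tau\sum_{t<k}\bar S_t$. By the triangle inequality, this sum has $\psi_2$-norm at most $c/\sqrt N$, which proves the first bound. The second follows from the last inequality of~\eqref{eq:PQ} and a union bound over $t$ and $i$. \qed

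\subsection{One-step estimates for sparse masks}

In this subsection $\theta$ is fixed, \eqref{eq:mask} holds and $s\le1$. Then $1/(qN)=s+1/N\le2$, so that
\begin{equation}\label{eq:maskmom}
\|\zeta^g\|_\infty/N\le2B,\qquad \E\|\zeta^g\|_\infty\le B,\qquad \E\|\zeta^g\|_\infty^2\le B^2Ns .
\end{equation}
The factors $e^{c\bar m}$ are no longer uniformly bounded. We handle them by a change of measure.

\begin{lemma}[Second moments]\label{lem:tilt}
For $\lambda>0$ we have $\E e^{\lambda\bar m}\le c$. Under the probability $\P'$ with density proportional to $e^{\lambda\bar m}$, the masks $\zeta^g$ are independent, and
\[
\E'm^g\le c,\qquad \E'\|\zeta^g\|_\infty^2\le cNs,\qquad \|\E'\zeta^g\|_\infty\le cs .
\]
If $\av r\le R$, then $\E[e^{\lambda\bar m}S_i^2]\le cs\av{r^2}$ and $\E[e^{\lambda\bar m}\av{mr}^2]\le c(1+s\av{r^2})$.
\end{lemma}
\begin{proof}
Write $e^{\lambda\bar m}=e^\lambda\prod_gF_g$ with $F_g=\exp(\lambda\|\zeta^g\|_\infty/N)$. By~\eqref{eq:maskmom},
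\[
1\le F_g\le1+c\|\zeta^g\|_\infty/N\le c .
\]
Thus $\E e^{\lambda\bar m}\le e^\lambda(1+c/N)^N\le c$, and $\P'$ is a product measure whose factors have density at most $c$. This gives the first two moment bounds. Since $\zeta^g$ is centered,
\[
\|\E'\zeta^g\|_\infty\le\|\E[\zeta^g(F_g-1)]\|_\infty\le c\,\E\|\zeta^g\|^2_\infty/N\le cs .
\]
By Lemma~\ref{lem:stab}(c), the $\P'$-means of the partial sums in $S_i$ have norm at most $cs\av r$. Lemma~\ref{lem:max} under $\P'$ then gives
\[
\E'S_i^2\le cs^2\av r^2+cNs\sum_g\varrho_g^2/N^2\le cs\av{r^2}.
\]
Finally, $\av{mr}=\frac1N\sum_gm^g\varrho_g$ has $\P'$-mean at most $cR$ and $\P'$-variance at most $cs\av{r^2}$.
\end{proof}

\begin{lemma}[Bias]\label{lem:bias}
Under Assumption~\ref{ass:smooth}, the vectors $Q^a=(\Psi^a(\theta,\zeta)-\Psi^a(\theta,0))(1+\zeta^a)$ satisfy $\av{\|\E Q\|}\le cs\av{r^3}$.
\end{lemma}
\begin{proof}
We switch the masks on one group at a time, as in Lindeberg's method. Put $H=\av{mr}\geq1$ and $\kappa_g=\|\zeta^g\|_\infty(\varrho_g+H)/N$. Note that $\|\zeta^g\|_\infty/N\le\kappa_g$. Write $X\lesssim Y$ for $X\le e^{c\bar m}Y$.

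\emph{Derivatives in one mask.} Give group $g$ the mask $v\zeta^g$ with $v\in[0,1]$, and give each other group $g'$ either $\zeta^{g'}$ or $0$. By Lemma~\ref{lem:stab}(a), $\|h\|+\|b\|\lesssim H$. Dots denote derivatives in $v$. We have $\av{\|\dot\Lambda\|}=\|\zeta^g\|_\infty/N$ and $\ddot\Lambda=0$. Let $J_\ell=\frac1{LM}\sum_{\ell(a)=\ell}\Lambda^aD_2\phi(z^a,h^{\ell-1})$, so that $\sum_\ell\|J_\ell\|\le B\bar m$. Differentiating~\eqref{eq:passes} gives
\begin{align*}
\dot h^\ell&=(I+J_\ell)\dot h^{\ell-1}+\frac1{LM}\sum_{\ell(a)=\ell}\dot\Lambda^a\phi,\\
\ddot h^\ell&=(I+J_\ell)\ddot h^{\ell-1}+\frac1{LM}\sum_{\ell(a)=\ell}\big(2\dot\Lambda^aD_2\phi\,\dot h^{\ell-1}+\Lambda^aD_2^2\phi[\dot h^{\ell-1},\dot h^{\ell-1}]\big),
\end{align*}
where $\phi$ and its derivatives are evaluated at $(z^a,h^{\ell-1})$. Since $\|\phi\|\lesssim r^a+H$, we get $\|\dot h\|\lesssim\kappa_g$ and then $\|\ddot h\|\lesssim\kappa_g^2$. The chain rule now yields
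\[
\|\dot b^L\|+\sum_\ell\|\dot J_\ell\|\lesssim\kappa_g,\qquad \|\ddot b^L\|+\sum_\ell\|\ddot J_\ell\|\lesssim\kappa_g^2 .
\]
Differentiating $b^{\ell-1}=(I+J_\ell^\top)b^\ell$ once and twice gives $\|\dot b\|\lesssim H\kappa_g$ and $\|\ddot b\|\lesssim H\kappa_g^2$. Hence, for every unit $a$,
\begin{equation}\label{eq:derivs}
\|\dot\Psi^a\|\lesssim H\kappa_g,\qquad\|\ddot\Psi^a\|\lesssim H\kappa_g^2 .
\end{equation}

\emph{Cancellation.} Let $\Sigma=\sum_g\E[e^{c\bar m}H\kappa_g^2]$. Write $\Psi^a(\theta,\zeta)-\Psi^a(\theta,0)$ as a telescoping sum over the groups, and expand the $g$-th increment at $v=0$. The first-order term is linear in $\zeta^g$, with a coefficient independent of $\zeta^g$, so it has mean zero. By~\eqref{eq:derivs}, $\|\E\Psi^a(\theta,\zeta)-\Psi^a(\theta,0)\|\le\Sigma$.

Now let $a$ belong to group $g$, and let $\zeta^{-g}$ be $\zeta$ with the mask of this group set to zero. By independence,
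\[
\E\big[(\Psi^a(\theta,\zeta)-\Psi^a(\theta,0))\zeta^g\big]=\E\big[(\Psi^a(\theta,\zeta)-\Psi^a(\theta,\zeta^{-g}))\zeta^g\big].
\]
This vector has norm at most $\E[e^{c\bar m}H\kappa_g\|\zeta^g\|_\infty]$. Its average norm over $a$ is at most $\Sigma$, because $\|\zeta^g\|_\infty/N\le\kappa_g$. Thus $\av{\|\E Q\|}\le2\Sigma$.

\emph{Bound on $\Sigma$.} By H\"older's inequality, $H^3\le\bar m^2\frac1N\sum_{g'}m^{g'}\varrho_{g'}^3$. Since $m^g/N\le1+2B$,
\[
H\kappa_g^2\lesssim\frac{\|\zeta^g\|_\infty^2}{N^2}\Big(\varrho_g^3+\frac1N\sum_{g'\ne g}m^{g'}\varrho_{g'}^3\Big).
\]
Independence under $\P'$ in Lemma~\ref{lem:tilt} gives $\E[e^{c\bar m}H\kappa_g^2]\le\frac{cs}N(\varrho_g^3+\av{r^3})$. Summing over $g$ finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We may assume $s\le1$ and $\eta\le1$, since the bounds are trivial otherwise.

\paragraph{Step 1: Localization.}
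By~\eqref{eq:maskmom}, the variables $\bar m_t$ are i.i.d.\ with mean at most $1+B$ and variance at most $B^2s$. By Chebyshev's inequality, the event $\Omega_0=\{\tau\sum_{t<k}\bar m_t\le T(1+B)+1\}$ has probability at least $1-cs$. On $\Omega_0$, the second bound of~\eqref{eq:growth} gives $\max_{t\le k}\av{\tilde r_t}\le R_0$, where $R_0=(1+B)e^{c_0(T(1+B)+1)}$. Put
\[
R=R_0+B,\qquad t_*=\inf\{t:\av{\hat r_t}>R\},\qquad \one_t=\one_{\{t<t_*\}},\qquad E_t=\E\max_{t'\le t\wedge t_*}\bar\Delta^Z_{t'} .
\]
On $\Omega_0\cap\{t_*\le k\}$ we have $B\bar\Delta^Z_{t_*}\ge\av{\hat r_{t_*}}-\av{\tilde r_{t_*}}>B$. Therefore
\begin{equation}\label{eq:loc}
\P(t_*\le k)\le cs+E_k,\qquad \E\Big[1\wedge\max_{t\le k}\bar\Delta_t^Z\Big]\le cs+2E_k .
\end{equation}
The masks $\zeta_t$ are independent of $\one_t$ and $d_t$, so~\eqref{eq:PQ} gives $\E[\one_t\av{\|P_t\|}]\le cE_t$. Hence, for $t\le k$,
\[
E_t\le c\tau\sum_{t'<t}E_{t'}+\mathcal Q,\qquad\text{where}\quad
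\mathcal Q=\E\Big\langle\max_{t\le k}\Big\|\tau\sum_{t'<t}\one_{t'}Q_{t'}\Big\|\Big\rangle .
\]
Gr\"onwall's lemma gives $E_k\le c\mathcal Q$.

\paragraph{Step 2: Size of the noise.}
Square the first bound of~\eqref{eq:growth}, average over $a$, and use $\av{m^2}\le(1+B/q)\bar m$. This gives
\[
\av{\hat r_{t+1}^2}\le\av{\hat r_t^2}+\tau(1+\tau/q)\,e^{c\bar m_t}\av{m_t\hat r_t}^2 .
\]
Let $V_t=\E[\one_t\av{\hat r_t^2}]$. We have $\one_{t+1}\le\one_t$ and $(1+\tau/q)s=s+\eta^2\le2$. Lemma~\ref{lem:tilt}, applied conditionally on the past, yields $V_{t+1}\le(1+c\tau)V_t+c\tau(1+\tau/q)$. So $V_t\le c(1+\tau/q)$ for $t\le k$. By Lemma~\ref{lem:tilt} again,
\begin{equation}\label{eq:noise}
\E\big[\one_te^{\lambda\bar m_t}S_{t,i}^2\big]\le csV_t\le c(s+\eta^2).
\end{equation}

\paragraph{Step 3: Proof of~\eqref{eq:main1}.}
By~\eqref{eq:PQ} and~\eqref{eq:noise}, $\mathcal Q\le\tau\sum_{t<k}\E[\one_te^{c\bar m_t}\bar S_t]\le c(\sqrt s+\eta)$. Together with~\eqref{eq:loc}, this bounds the gap in the weights. For the passes, \eqref{eq:PQ} gives
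\[
\E[1\wedge\Dp_{t,i}]\le\P(t_*\le k)+cE_k+\E[\one_te^{c\bar m_t}S_{t,i}]\le c(\sqrt s+\eta).
\]
If $\sup_z\|\phi(z,0)\|\le B$, then $V_t\le(1+B)^2$ with no condition on $\eta$, and the same argument gives the bound $c\sqrt s$.

\paragraph{Step 4: Proof of~\eqref{eq:main2}.}
If $\tau\ge q$, then $\sqrt s\le\eta$ and~\eqref{eq:main1} suffices. Suppose that $\tau<q$, so that $\eta^2\le s$ and $\tau m_t^a\le2B$. For $0\le x\le2B$ and $r,y\geq0$, we have $(r+xy)^3\le r^3+cx(r^3+y^3)$. Also, $\av{mr}^3\le\bar m^2\av{mr^3}$. So~\eqref{eq:growth} implies
\[
\av{\hat r_{t+1}^3}\le\av{\hat r_t^3}+\tau e^{c\bar m_t}\av{m_t\hat r_t^3}.
\]
By Lemma~\ref{lem:tilt}, $\E\av{\hat r_{t+1}^3}\le(1+c\tau)\E\av{\hat r_t^3}$, and hence $\E\av{\hat r_t^3}\le c$ for $t\le k$.

Split $Q_t^a$ into its conditional mean given the past and a martingale increment. By Lemma~\ref{lem:bias}, the conditional means contribute at most $cs$ to $\mathcal Q$. By~\eqref{eq:PQ} and~\eqref{eq:noise},
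\[
\E[\one_t\av{\|Q_t\|^2}]\le q^{-1}\E[\one_te^{c\bar m_t}\bar S_t^2]\le cs/q .
\]
By the Cauchy--Schwarz and Doob inequalities, the martingales contribute at most $2(k\tau^2cs/q)^{1/2}\le c\eta$. Thus $\mathcal Q\le c(s+\eta)$, and~\eqref{eq:loc} concludes the proof. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

In~\eqref{eq:example}, the second and third derivatives of the loss are bounded by $1$ and $\|\nabla\loss_1(0)\|=\sqrt5$, so the assumptions hold with $B=3$. All constants in this appendix are absolute. The hypotheses give $N\ge2$, $s\le1$, $q(1-q)N\ge1/2$ and $2\le k\tau\le3$.

We use the Paley--Zygmund inequality $\P(X\ge\E X/2)\ge(\E X)^2/(4\E X^2)$ for $X\ge0$. For a binomial variable, its right-hand side is at least $\E X/(4+4\E X)$.

\subsection{The case $\tau\le2q$}
Here $\eta^2\le2s$, and we use the first coordinate.

\paragraph{Step 1: Passes.}
We have $\E\av\zeta^2=s$ and
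\[
\E\av\zeta^4\le3s^2+\frac{\E(\zeta^1)^4}{N^3}\le3s^2+\frac s{(qN)^2}=3s^2+\frac{s^2}{q(1-q)N}\le5s^2 .
\]
So $\Dp_{0,1}\ge|\av{\zeta_0}|\ge\sqrt{s/2}$ with probability at least $1/20$. This proves the first bound.

\paragraph{Step 2: The forcing term.}
Let $Y^g=\tau\sum_{t<k}X_t^g$, where the variables $X_t^g=\mu_t^g\av{\zeta_t}$ are i.i.d.\ in $t$. If group $g$ is dropped, then $X^g_t=0$. Otherwise $X_t^g=(s+\zeta')/q$, where $\zeta'=\frac1N\sum_{g'\ne g}\zeta_t^{g'}$ is centered, has variance in $[s/2,s]$ and has fourth moment at most $5s^2$. Hence
\[
\E X_t^g=s,\qquad \frac s{2q}\le\operatorname{Var}X_t^g\le\frac{2s}q,\qquad \E(X_t^g)^4\le\frac{48s^2}{q^3}.
\]
It follows that $\E(Y^g)^2\asymp(s+\eta)^2$. Since $\tau^3s^2/q^3\le2\eta^4$, we also have
\[
\E(Y^g)^4\le C(s^4+\eta^4+\tau^3s^2/q^3)\le C(s+\eta)^4 .
\]
By H\"older's inequality, $\E|Y^g|\ge(\E(Y^g)^2)^{3/2}(\E(Y^g)^4)^{-1/2}\ge c(s+\eta)$. The average $\bar Y=\av{|Y|}$ has the same mean as $|Y^g|$ and no larger second moment. By Paley--Zygmund, $\P(\bar Y\ge c_1(s+\eta))\ge c_1$ for some $c_1>0$.

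\paragraph{Step 3: Weights.}
By~\eqref{eq:coord1}, $\bar Y\le\av{|d_k|}+\tau\sum_{t<k}\av{\mu_t}\av{\mu_t|d_t|}$. Given the past, the $t$-th summand has mean $(1+s)\av{|d_t|}\le2\av{|d_t|}$. For $x>0$, let $A=\{\max_{t\le k}\av{|d_t|}\le x\}$. Bounding $\one_A$ by $\one_{\{\av{|d_t|}\le x\}}$ in the $t$-th summand gives $\E[\bar Y\one_A]\le7x$.

Take $x=c_1^2(s+\eta)/14$. By Markov's inequality, $\P(A\cap\{\bar Y\ge c_1(s+\eta)\})\le c_1/2$. Hence $\P(A^c)\ge c_1/2$, which proves the second bound.

\subsection{The case $\tau>2q$}
Here $q<1/2$, $kq\le3/2$ and $s\le\sqrt s\le\eta$, so it suffices to obtain lower bounds of order $1\wedge\eta$. We use the second coordinate~\eqref{eq:coord2}. Note that $1-q\ge4^{-q}$, so $(1-q)^k\ge1/8$. Put $\nu=Nq/\tau\ge1$; then $1/(q\nu)\ge\eta^2$.

Fix an integer $t$ with $1/\tau\le t<k$. There are at least $1/(2\tau)$ such integers. In Steps 1 and 2 we condition on any sequence of masks of group $1$ in which this group is not kept before step $t$.

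\paragraph{Step 1: The groups that have moved.}
Let $\mathcal I$ be the set of groups kept at least once before step $t$. Let $V$ be the number of pairs $(g,t')$ with $t'<t$ such that $g$ is kept at step $t'$. Then $|\mathcal I|$ is binomial with mean $(N-1)(1-(1-q)^t)\ge Ntq/4\ge\nu/4$, and $\E V\le3\nu$. By the Paley--Zygmund and Markov inequalities, with probability at least $1/20-1/40=1/40$,
\[
\nu/8\le|\mathcal I|\le V\le120\nu .
\]
Each time a group is kept, its weight increases by an amount in $[\tau/q,3\tau/q]$. On the event above, we thus have $\tilde y_t\in[V/\nu,3V/\nu]\subset[1/8,360]$. Moreover, $\hat z_t^g\ge\tau/q$ for $g\in\mathcal I$, and $\hat z^g_t=0$ otherwise.

\paragraph{Step 2: Passes.}
Condition on a past in this event, so that $\tilde y_t$ is fixed. If $q|\mathcal I|\le1$, then with probability $(1-q)^{|\mathcal I|}\ge1/4$ no group of $\mathcal I$ is kept at step $t$. In that case $\hat y_t=0$ and $|\hat y_t-\tilde y_t|\ge1/8$.

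If $q|\mathcal I|>1$, resample the masks of $\mathcal I$ at step $t$ to get an independent copy $\hat y_t'$. The number $J$ of groups on which the two samples disagree is binomial with mean at least $q|\mathcal I|$. So $J\ge q\nu/16$ with probability at least $1/8$. Given these groups, $\hat y_t-\hat y'_t$ is a sum of $J$ independent signs with coefficients at least $\tau/(q^2N)=1/(q\nu)$. By Paley--Zygmund, with probability at least $1/12$ its modulus is at least $\sqrt{J/2}/(q\nu)\ge\eta/6$. One of the two copies is then at distance at least $\eta/12$ from $\tilde y_t$. Hence $\P(|\hat y_t-\tilde y_t|\ge\eta/12)\ge1/192$.

Combining the two cases with Step 1, we find that, conditionally on the masks of group $1$,
\begin{equation}\label{eq:anti}
\P\big(\tilde y_t\in[0,360]\ \text{ and }\ |\hat y_t-\tilde y_t|\ge(1\wedge\eta)/12\big)\ge c .
\end{equation}
Group $1$ is not kept before step $t$ with probability at least $1/8$. This proves the first bound.

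\paragraph{Step 3: Weights.}
Let $A_t$ be the event that group $1$ is kept at step $t$ and at no other step in $[0:k-1]$. These events are disjoint, and $\P(A_t)\ge q/8$. On $A_t$ we have $|\hat z^1_k-\tilde z_k^1|=\frac\tau q|f(\hat y_t)-f(\tilde y_t)|$. The function $f$ is monotone, and $|f'|$ is bounded away from zero on $[-1,361]$. Let $W=\av{|\hat z_k-\tilde z_k|}\le\bar\Delta_k^Z$. By the symmetry between groups and~\eqref{eq:anti},
\[
\E W=\E|\hat z^1_k-\tilde z^1_k|\ge\frac1{2\tau}\cdot\frac q8\cdot\frac\tau q\cdot c\,(1\wedge\eta)=c_2(1\wedge\eta).
\]
It remains to truncate $W$. We have $W\le2\tau\sum_{t<k}\av{\mu_t}\le6+2|U|$, where $U=\tau\sum_{t<k}\av{\zeta_t}$ satisfies $\E U^2\le3s$. If $W>K\ge12$, then $W\le4|U|$. Hence
\[
\E[W\one_{\{W>K\}}]\le16\,\E U^2/K\le48(1\wedge\eta)/K .
\]
For $K=\max\{12,96/c_2\}$ we obtain $\E[1\wedge W]\ge K^{-1}\E[W\one_{\{W\le K\}}]\ge c_2(1\wedge\eta)/(2K)$. \qed

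\section{Proof of Theorem~\ref{thm:mlp}}\label{app:mlp}

Constants now depend on $B$, $k$ and $n$. For the upper bound we may assume $\varepsilon\le1$. We write $\E_\zeta$ for the expectation conditional on all the masks.

We need the following standard estimate. Let $X_1,\dots,X_m\in\R^D$ be independent, with $\|x^\top X_j\|_{\psi_2}\le\kappa$ for all unit vectors $x$. For $y\ge0$, with probability at least $1-2e^{-y}$,
\begin{equation}\label{eq:cov}
\Big\|\frac1m\sum_j(X_jX_j^\top-\E X_jX_j^\top)\Big\|\le C\kappa^2\Big(\sqrt{\frac{D+y}m}+\frac{D+y}m\Big),
\end{equation}
where $C$ is absolute. This is Bernstein's inequality with a union bound over a $1/4$-net of the sphere, as in the proof of~\cite[Theorem~4.6.1]{Ver18}.

\paragraph{Step 1: Set-up.}
We treat the two dynamics together. Let $\Gamma^a=\Lambda_t^a$ for dropout and $\Gamma^a=I$ for RaM. For a unit of layer $\ell$ and $\Lambda\in\{I,\Lambda_t^a\}$, write
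\[
y=u^\top h^{\ell-1},\qquad\gamma[\Lambda]=\rho'(y)\,(\Lambda v)^\top b^\ell .
\]
We omit the indices $a,t,i$ when they are clear. Equations~\eqref{eq:passes} and~\eqref{eq:dyn} become
\begin{align}
h^\ell-h^{\ell-1}&=\frac1{LM}\sum_{\ell(a)=\ell}\rho(y)\Gamma v,&
b^{\ell-1}-b^\ell&=\frac1{LM}\sum_{\ell(a)=\ell}\gamma[\Gamma]u,\label{eq:mlp-pass}\\
u_{t+1}&=u_t-\frac\tau n\sum_i\gamma[\Lambda_t]h^{\ell-1},&
v_{t+1}&=v_t-\frac\tau n\sum_i\rho(y)\Lambda_tb^\ell .\label{eq:mlp-up}
\end{align}
We compare them with a reference system, marked by bars. It has the same initial weights, masks, boundary conditions and updates~\eqref{eq:mlp-up}, but the right-hand sides of~\eqref{eq:mlp-pass} are replaced by their expectations. Its passes $\bar h,\bar b$ are thus deterministic, and $(\bar u_t^a,\bar v_t^a)$ is a function of $(u_0^a,v_0^a)$ and $\zeta^a_0,\dots,\zeta^a_{t-1}$. Since $\zeta_t$ is centered and independent of these variables, the reference system is the same for both choices of $\Gamma$. It suffices to bound the distance from either dynamics to it.

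\paragraph{Step 2: Bounds on the reference system.}
Let $\Xi$ consist of the families $(u_0^a)_a$, $(v_0^a)_a$ and $(\Lambda^a_tv_0^a)_a$ for $t\le k$. Given the masks, each family consists of independent vectors whose one-dimensional marginals have $\psi_2$-norm at most $c$. Define
\[
w^a=1+\sum_{\xi\in\Xi}\sum_{t\le k}\sum_{i\le n}\Big(|(\xi^a)^\top\bar h_{t,i}^{\ell(a)-1}|+|(\xi^a)^\top\bar b_{t,i}^{\ell(a)}|\Big),
\]
and let $w_t^a$ be the same expression using only the passes of steps before $t$. We claim that, for $t\le k$ and every scalar random variable $X$,
\begin{gather}
\|\bar h\|+\|\bar b\|\le c,\qquad \|\bar u_t-u_0\|+\|\bar v_t-v_0\|+|\bar y|+|(\Lambda\bar v_t)^\top\bar b^\ell|\le cw,\label{eq:ref}\\
\|\E_\zeta[X\bar u_t]\|+\|\E_\zeta[X\bar v_t]\|\le c\,(\E_\zeta X^2)^{1/2}.\label{eq:dual}
\end{gather}
Suppose by induction that the passes before step $t$ are bounded by $c$ and that $\|\bar u_t-u_0\|+\|\bar v_t-v_0\|\le cw_t$. Then $\E_\zeta w_t^2\le c$, so $\E_\zeta[(x^\top\bar u_t)^2+(x^\top\bar v_t)^2]\le c\|x\|^2$ for all $x$. Testing against unit vectors and using Cauchy--Schwarz gives~\eqref{eq:dual}. It follows that, at step $t$,
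\[
\|\bar h^\ell-\bar h^{\ell-1}\|\le\frac cL(1+\|\bar h^{\ell-1}\|),\qquad\|\bar b^{\ell-1}-\bar b^\ell\|\le\frac cL\|\bar b^\ell\| .
\]
So the passes at step $t$ are bounded, and $|\bar y|+|(\Lambda\bar v_t)^\top\bar b^\ell|\le cw_{t+1}$. The updates~\eqref{eq:mlp-up} then complete the induction. In particular, $w^a$ has conditional $\psi_2$-norm at most $c$.

\paragraph{Step 3: Sampling error.}
Let $X^a=\rho(\bar y^a)\Gamma^a\bar v^a$ and $S^{h,\ell}=\frac1{LM}\sum_{\ell(a)\le\ell}(X^a-\E X^a)$. Define $S^{b,\ell}$ in the same way from $X^a=\bar\gamma^a[\Gamma^a]\bar u^a$, summing over $\ell(a)>\ell$. In both cases, split
\[
X^a-\E X^a=(X^a-\E_\zeta X^a)+(\E_\zeta X^a-\E X^a).
\]
Given the masks, the first terms are independent across all $LM$ units, and $\E_\zeta\|X^a\|^2\le cD$ by~\eqref{eq:ref}. The second terms are independent across the $N$ groups, and $\|\E_\zeta X^a\|\le c$ by~\eqref{eq:dual}. Applying Lemma~\ref{lem:max} to each part gives
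\begin{equation}\label{eq:sampling}
\E\max_\ell\big(\|S^{h,\ell}\|^2+\|S^{b,\ell}\|^2\big)\le c\Big(\frac D{LM}+\frac1N\Big)=c\,\varepsilon^2 .
\end{equation}

Put $K=k+2$, $A=\varepsilon^{-1/(4K)}$, $\omega=\min\{w,A\}\geq1$ and $\chi=w\one_{\{w>A\}}$. From now on, numerical superscripts on $w$ and $\omega$ are powers. We collect all the errors in
\begin{multline*}
\NN=\rms{\omega^K\chi}+\sum_{t,i}\Big(\max_\ell\|S^{h,\ell}\|+\max_\ell\|S^{b,\ell}\|\Big)\\
+\sum_{t,i}\sum_{\xi\in\Xi}\Big(\rms{\omega^K\xi^\top S^{h,\ell(a)-1}}+\rms{\omega^K\xi^\top S^{b,\ell(a)}}\Big).
\end{multline*}
The vectors $S^{h,\ell(a)-1}$ and $S^{b,\ell(a)}$ involve no unit of layer $\ell(a)$. Given the masks, they are thus independent of $(\omega^a,\xi^a)$. Moreover, $\E_\zeta[\omega^{2K}(\xi^\top x)^2]\le c\|x\|^2$ for fixed $x$, and $\E[\omega^{2K}\chi^2]\le A^{-8K}\E w^{10K+2}\le c\varepsilon^2$. Together with~\eqref{eq:sampling}, these facts give $\E\NN\le c\varepsilon$.

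\paragraph{Step 4: A good event.}
Let $\lambda_\ell^2=\sum_{\xi\in\Xi}\|\frac1M\sum_{\ell(a)=\ell}\xi^a(\xi^a)^\top\|$. For $c$ large enough, the event $\Omega$ on which
\begin{equation}\label{eq:good}
\rms{w^K}\le c,\qquad
\rms{\omega^K\xi^\top x}\le c\|x\|\ \text{ for all }x\in\R^D,\ \xi\in\Xi,\qquad
\frac1L\sum_\ell\lambda_\ell^2\le c
\end{equation}
has probability at least $1-c\varepsilon$. We check this conditionally on the masks.

By Chebyshev's inequality, the first bound fails with probability at most $c/(LM)\le c\varepsilon$.

For the second, the vectors $\omega^K\xi$ have second moment matrices of norm at most $c$. Apply~\eqref{eq:cov} to them with $m=LM$, $\kappa=cA^K=c\varepsilon^{-1/4}$ and $y=1/\varepsilon$. Since $(D+y)/m\le2\varepsilon$, the deviation is at most $c$, except with probability $2e^{-1/\varepsilon}\le2\varepsilon$.

For the third, \eqref{eq:cov} with $m=M$ and the assumption $D\le BM$ show that, for $y\geq0$, we have $\lambda_\ell^2>c_3(1+y)$ with probability at most $ce^{-My}$. The variables $(\lambda_\ell^2-c_3)_+$ are therefore independent with second moment at most $c/M^2$. By Chebyshev's inequality, the third bound fails with probability at most $c/(LM^2)\le c\varepsilon$.

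\paragraph{Step 5: Control of the forward pass.}
Work on $\Omega\cap\{\NN\le1\}$. Write $\delta h=h-\bar h$, $\delta b=b-\bar b$ and $d_t=\|u_t-\bar u_t\|+\|v_t-\bar v_t\|$. We prove by induction on $t\le k$ that
\begin{equation}\label{eq:ind}
\rms{\omega^{k+1-t}d_t}\le c\NN .
\end{equation}
This holds at $t=0$. Assume it at step $t$, and put $\alpha=k+1-t\in[1:K-1]$.

Let $\|\cdot\|_\ell$ denote the root mean square over layer $\ell$, and let $\hat\lambda_\ell=\lambda_\ell+\|w\|_\ell+\|d_t\|_\ell$. Then $\frac1L\sum_\ell\hat\lambda_\ell^2\le c$. Each family $\xi\in\{u_t,v_t,\Lambda_tv_t\}$ differs pointwise from a member of $\Xi$ by at most $c(w+d_t)$. Hence, for all vectors $x$ and scalars $(\beta^a)$,
\begin{equation}\label{eq:layer}
\|\xi^\top x\|_\ell\le c\hat\lambda_\ell\|x\|,\qquad
\Big\|\frac1M\sum_{\ell(a)=\ell}\beta^a\xi^a\Big\|\le c\hat\lambda_\ell\|\beta\|_\ell ,
\end{equation}
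the second bound being dual to the first. Let $F^\ell=\delta h^\ell-S^{h,\ell}$. Then $F^0=0$ and
\[
F^\ell-F^{\ell-1}=\frac1{LM}\sum_{\ell(a)=\ell}\big[(\rho(y)-\rho(\bar y))\Gamma v+\rho(\bar y)\Gamma(v-\bar v)\big].
\]
Since $y-\bar y=u^\top\delta h^{\ell-1}+(u-\bar u)^\top\bar h^{\ell-1}$, the bounds~\eqref{eq:ref} and~\eqref{eq:layer} give
\[
\|F^\ell-F^{\ell-1}\|\le\frac cL\big(\hat\lambda_\ell^2\|\delta h^{\ell-1}\|+\hat\lambda_\ell\|d_t\|_\ell\big).
\]
By Cauchy--Schwarz, $\frac1L\sum_\ell\hat\lambda_\ell\|d_t\|_\ell\le c\NN$. Gr\"onwall's lemma then yields
\begin{equation}\label{eq:fwd}
\max_\ell\|\delta h^\ell\|+\sum_\ell\|F^\ell-F^{\ell-1}\|\le c\NN .
\end{equation}

We also need a weighted bound on $y-\bar y$. For every unit,
\[
|u_0^\top\delta h^{\ell(a)-1}|\le|u_0^\top S^{h,\ell(a)-1}|+\sum_{\ell=1}^L|u_0^\top(F^\ell-F^{\ell-1})| .
\]
The vectors $F^\ell-F^{\ell-1}$ are the same for all units. So Minkowski's inequality, the second bound of~\eqref{eq:good} and~\eqref{eq:fwd} give $\rms{\omega^Ku_0^\top\delta h^{\ell(a)-1}}\le c\NN$. Now
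\[
y-\bar y=u_0^\top\delta h^{\ell-1}+(\bar u-u_0)^\top\delta h^{\ell-1}+(u-\bar u)^\top h^{\ell-1},
\]
and the last two terms are bounded by $c(w\NN+d_t)$. Since $\omega^\alpha w\le w^K$, we conclude that
\begin{equation}\label{eq:pre}
\rms{\omega^\alpha(y-\bar y)}\le c\NN .
\end{equation}

\paragraph{Step 6: Control of the backward pass.}
We have
\[
\gamma[\Lambda]-\bar\gamma[\Lambda]=\rho'(y)(\Lambda v)^\top\delta b^\ell+\rho'(y)(\Lambda(v-\bar v))^\top\bar b^\ell+(\rho'(y)-\rho'(\bar y))(\Lambda\bar v)^\top\bar b^\ell .
\]
In the last term, use the Lipschitz bound on $\rho'$ when $w\le A$, and its boundedness when $w>A$. This gives
\begin{equation}\label{eq:gamma}
|\gamma[\Lambda]-\bar\gamma[\Lambda]|\le c\big(|(\Lambda v)^\top\delta b^\ell|+f\big),\qquad f=d_t+\omega|y-\bar y|+\chi .
\end{equation}
By~\eqref{eq:ind}, \eqref{eq:pre} and the definition of $\NN$, we have $\rms{\omega^{\alpha-1}f}\le c\NN$.

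Let $G^\ell=\delta b^\ell-S^{b,\ell}$. Then $\|G^L\|\le B\|\delta h^L\|\le c\NN$. The increment $G^{\ell-1}-G^\ell$ is the sum over layer $\ell$ of $\frac1{LM}[(\gamma[\Gamma]-\bar\gamma[\Gamma])u+\bar\gamma[\Gamma](u-\bar u)]$. By~\eqref{eq:ref}, \eqref{eq:layer} and~\eqref{eq:gamma},
\[
\|G^{\ell-1}-G^\ell\|\le\frac cL\big(\hat\lambda_\ell^2\|\delta b^\ell\|+\hat\lambda_\ell\|f\|_\ell\big).
\]
Gr\"onwall's lemma, run from $\ell=L$ downwards, gives
\begin{equation}\label{eq:bwd}
\max_\ell\|\delta b^\ell\|+\|G^L\|+\sum_\ell\|G^{\ell-1}-G^\ell\|\le c\NN .
\end{equation}
The Minkowski argument of Step 5, with $G$ in place of $F$, gives $\rms{\omega^K(\Lambda v_0)^\top\delta b^{\ell(a)}}\le c\NN$. Since $\|v-v_0\|\le cw+d_t$, the bound~\eqref{eq:gamma} yields
\begin{equation}\label{eq:gammaw}
\rms{\omega^{\alpha-1}(\gamma[\Lambda]-\bar\gamma[\Lambda])}\le c\NN .
\end{equation}

\paragraph{Step 7: Conclusion.}
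By~\eqref{eq:mlp-up}, \eqref{eq:ref}, \eqref{eq:fwd} and~\eqref{eq:bwd},
\[
d_{t+1}\le d_t+c\sum_i\big(|\gamma[\Lambda_t]-\bar\gamma[\Lambda_t]|+|y-\bar y|\big)+cw\NN .
\]
With~\eqref{eq:pre} and~\eqref{eq:gammaw}, this gives $\rms{\omega^{\alpha-1}d_{t+1}}\le c\NN$ and closes the induction. On $\Omega\cap\{\NN\le1\}$, the weights (in RMS norm) and the passes are thus within $c\NN$ of the reference system up to step $k$. The expectation of this distance, truncated at $1$, is at most $\P(\Omega^c)+\P(\NN>1)+c\,\E\NN\le c\varepsilon$. Applying this to both dynamics proves the upper bound.

\paragraph{Step 8: Sharpness.}
Take $\rho\equiv1$, standard Gaussian initial weights, $n=1$, $x_1=0$, $\loss_1(h)=x^\top h$ for a unit vector $x$, $\tau=1$, and unit dropout with $q=1/2$. The masks are then random signs. Both dynamics have $v_1=v_0-(1+\zeta_0)x$, so
\[
\hat h^L_{1,1}-\tilde h^L_{1,1}=\av{\zeta_1v_0}-\av{\zeta_1(1+\zeta_0)}\,x .
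\]
The first term is a centered Gaussian vector with covariance $I_D/(LM)$, independent of the masks. The coefficient of $x$ is an average of $N$ independent centered variables with variance $2$, each bounded by $2$. The squared norm of the difference thus has mean $D/(LM)+2/N\ge\varepsilon^2$ and second moment $O(\varepsilon^4)$. The Paley--Zygmund inequality gives the lower bound. \qed

\end{document}
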